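# Near-Optimal Vibrational Control of Cluster Cohesiveness in Bounded-Degree Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrating the couplings of an oscillator network can make its synchronized clusters more robust without any measurement of the state. We study how the required vibration amplitude grows with the network. We consider Kuramoto networks with bounded, time-varying disturbances and any partition into bidirectionally connected clusters of bounded degree, each with at least eight nodes. Let $D$ be the largest cluster diameter. We construct periodic, zero-mean, nonreciprocal vibrations that keep all neighbors within each cluster inside a prescribed angle forever. Their amplitude is $(\log D)^{1+o(1)}$ times a bound on the disturbances, detunings and nominal couplings. Keeping each whole cluster inside that angle takes a factor $D^{1+o(1)}$. Both exponents are optimal on every such network when the disturbance bound dominates the detunings and nominal couplings. In that regime, reciprocal inputs on a grid need amplitude of order at least $D$ even for neighbors. The vibrated couplings may change sign, and the phases must start near a prescribed pattern. A finite open-loop start-up, whose amplitude we do not bound, reaches this pattern from all initial phases outside a set of arbitrarily small measure.

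**Index Terms.** Vibrational Control, Cluster Synchronization, Phase Cohesiveness, Oscillator Networks

## I. Introduction

Many networks function only while certain groups of their units oscillate together. Each group is continually disturbed by the detuning of its members, by its environment, and by the other groups. When the phases cannot be observed, as is typical of neural populations, these disturbances must be rejected without feedback.

Qin, Nobili, Bassett and Pasqualetti [1] proposed to stabilize clusters of Kuramoto oscillators by vibrating the couplings. They regard the rest of the network as a perturbation of each cluster, and show that vibrations can increase a cluster's robustness to it. They then ask which levels of robustness can be realized, and how to design vibrations that realize a given level.

In [1] these questions concern a Lyapunov margin of the linearized system. We take them up for the nonlinear network under persistent disturbances, where the aim is to keep phase differences small. The central issue is size. Averaging theorems apply to a fixed network once the vibrations are sufficiently fast and strong, and they do not say what happens as the network grows. We determine the exponent with which the required amplitude grows. Among clusters of bounded degree, the growth is governed by the diameter alone, and for neighboring phases it is essentially logarithmic.

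**Related work.** Vibrational control goes back to [2], [3], and its robustness for linear systems is studied in [4]. Graph conditions for vibrating linear networks are given in [5], [6]. The results of [1], [7] concern exact cluster synchronization, and require equal frequencies within clusters and balanced weights between them. Without vibrations, cohesiveness can be certified through the algebraic connectivity or through a large internal degree [8], [9]. Small cuts obstruct it on lattices with symmetric couplings [10].

The logarithmic scale originates in gradient clock synchronization, where processors measure clock offsets and run an algorithm. Fan and Lynch [11] proved a lower bound of order $\log D/\log\log D$ for the offset between neighbors; see also [12]. Lenzen, Locher and Wattenhofer [13] established the tight order $\log D$, and later developments include [14], [15]. Our Lemma 1 is a version of the upper bound in [13], [14], and our Theorem 2(i) adapts the argument of [11], [12].

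We also use the classical generation of Lie brackets by oscillatory inputs [16], in the form of high-order commutator formulas [17]. Time-varying weights have been used to compute linear maps [18], and Lie brackets to implement distributed optimization [19].

**Paper contributions.** Our main result, Theorem 1, shows that open-loop vibrations of sinusoidal couplings attain the exponent of gradient clock synchronization. It covers every partition into bidirectionally connected clusters of bounded degree and at least eight nodes, for phases starting near a prescribed pattern. It needs no balance condition, and only a bound on the weights and detunings. Theorem 2 shows that the exponent is optimal when the disturbance bound is dominant, and that reciprocal inputs can be exponentially worse.

The difficulty is that the clock algorithm must resolve ever smaller phase differences as the network grows. It is therefore not a fixed vector field to which averaging could be applied. We instead use a fixed finite-dimensional family of brackets to make small groups of oscillators store numbers in their phase differences and compute with them. The vibration is the program of this computation.

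**Notation.** Phases are represented by real lifts, and $|\theta_i-\theta_j|_{\mathbb S}$ is their distance on the circle. For a vector $\xi$, $\partial_\xi$ is the constant vector field in direction $\xi$. The flow of a vector field $Y$ is $\exp(tY)$, and $[X,Y]=XY-YX$.

## II. Problem Formulation

### A. Kuramoto-Oscillator Networks

We study the network

$$\dot\theta_i=\omega_i+d_i(t)+\sum_{j=1}^n\big(w_{ij}+v_{ij}(t)\big)\sin(\theta_j-\theta_i).\tag{1}$$

Here $w_{ij}\ge0$ are the nominal weights and $v$ is the input. The disturbance $d$ is measurable and satisfies $|d_i(t)|\le\sigma$, where $\sigma>0$.

Fix a partition of the nodes into clusters $\mathcal P_k$. Write $i\sim j$ if $i\neq j$ lie in the same cluster and $w_{ij},w_{ji}>0$. This defines an undirected graph $\mathcal G_k$ on $\mathcal P_k$. We write $\operatorname{dist}$ for the distance in these graphs, which is infinite between different clusters.

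**Assumption 1.** Each $\mathcal G_k$ is connected, has at least eight nodes, and has maximum degree at most $\Delta$. △

Let $D$ be the largest diameter of the $\mathcal G_k$. Let $\rho$ be any number such that, for some frequencies $\bar\omega_k$,

$$|\omega_i-\bar\omega_k|+\sum_{j=1}^n w_{ij}\le\rho\qquad\text{for all }k\text{ and all }i\in\mathcal P_k .$$

### B. Vibrational Control

An *input* is a bounded measurable function $v(t)$ with $v_{ij}=0$ unless $i\sim j$. Its *amplitude* is $\sup_{t,i,j}|v_{ij}(t)|$. A *vibration* is a periodic input whose entries have zero mean. As in [1], $v_{ij}$ and $v_{ji}$ may differ, and $w_{ij}+v_{ij}$ may be negative.

Fix an angle $\gamma\in(0,\pi/2)$ and an integer range $1\le\ell\le D$.

**Definition 1** (*Robust input*). An input is *robust* if there is an initial state from which, for every disturbance, the solution of (1) satisfies

$$|\theta_i(t)-\theta_j(t)|_{\mathbb S}\le\gamma\qquad\text{whenever }t\ge0\text{ and }\operatorname{dist}(i,j)\le\ell .\quad△$$

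For $\ell=1$ this is phase cohesiveness [8] of each cluster, which excludes phase slips inside it. For $\ell=D$ the state stays in a prescribed neighborhood of the cluster synchronization manifold.

**Objective:** Estimate the infimum $A^*$ of the amplitudes of robust vibrations, and construct vibrations that nearly attain it.

## III. Preliminary

### A. Dynamics of One Cluster

In a frame rotating at frequency $\bar\omega_k$, cluster $k$ obeys

$$\dot\theta_i=e_i(t)+\sum_{j\sim i}v_{ij}(t)\sin(\theta_j-\theta_i),\qquad i\in\mathcal P_k,\tag{2}$$

where $e_i$ collects the remaining terms of (1). Along every solution, $|e_i|\le\sigma+\rho$.

Conversely, every measurable $e$ with $|e_i|\le\sigma-\rho$ occurs. To see this, solve (2), solve the equations of the other clusters without disturbance, and read off $d$ on $\mathcal P_k$ from (1). It therefore suffices to study (2).

For a real vector on the nodes of a graph, put

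$$[\theta]_\ell=\max\{|\theta_i-\theta_j|:\operatorname{dist}(i,j)\le\ell\}.$$

### B. Blocks and Incremental Coordinates

Let $M=7\Delta+8$. We partition a rooted spanning tree of $\mathcal G_k$ into subtrees, called *blocks*, with between $8$ and $M$ nodes. To do so, repeatedly remove a minimal descendant subtree with at least eight nodes. Each has at most $7\Delta+1$ nodes. If a remainder of at most seven nodes is left, merge it with an adjacent block.

Two blocks are neighbors if an edge of $\mathcal G_k$ joins them. The resulting *block graph* is connected, with degree at most $M\Delta$ and diameter at most $D$.

Choose a root in each block $B$, and call its phase the *clock* $c_B$. For each edge of the subtree $B$, let $x$ be the phase of the child minus that of the parent. The clocks and these edge differences are linear coordinates. The coordinate field $\partial_x$ shifts the nodes of $B$ below the edge, and $\partial_{c_B}$ shifts all of $B$.

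## IV. Robustness under Vibrations: General Results

The required amplitude is governed by

$$\Lambda=\ell\log_2(2D/\ell).$$

Thus $\Lambda=\log_2(2D)$ for $\ell=1$, and $\Lambda=D$ for $\ell=D$. Put $r_0=\gamma/(216M^2)$.

**Theorem 1** (*Sufficient amplitude*). *Let Assumption 1 hold and let $\varepsilon>0$. There are a pattern $\theta^*\in\mathbb R^n$ and a vibration of amplitude at most*

$$C(\Delta,\gamma,\varepsilon)\,(\sigma+\rho)\,\Lambda^{1+\varepsilon}\tag{3}$$

*with the following properties.*

*(i) Suppose that on each cluster $[\theta(0)-\theta^*]_\ell\le r_0$ or $[\theta(0)+\theta^*]_\ell\le r_0$. Then $[\theta(t)]_\ell\le\gamma$ for all $t\ge0$ and every disturbance.*

*(ii) Each $v_{ij}$ is a finite sum of sinusoids. The vibration and the pattern depend only on the graphs $\mathcal G_k$ and on $\Delta,\gamma,\ell,\varepsilon,\sigma+\rho$.*

*(iii) For every $\chi>0$ there are a zero-mean start-up input of finite duration and a set of initial phases of normalized measure at least $1-\chi$ such that, for every disturbance, the start-up steers this set to states satisfying the hypothesis of (i) modulo $2\pi$. The bound (3) is not asserted for the start-up.*

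The vibration is constructed in Section V, and the proof is completed in Appendix F. Neither $C$ nor $r_0$ depends on the number of oscillators or clusters.

**Theorem 2** (*Necessary amplitude*). *Let Assumption 1 hold and let $\sigma>\rho$. Let $A$ be the amplitude of a robust input, which need not be periodic or have zero mean.*

*(i) The amplitude satisfies*

$$\Delta A\ge\frac{(\sigma-\rho)\,\Lambda}{12\gamma\log_2(2\Lambda)}.\tag{4}$$

*(ii) If $v_{ij}=v_{ji}$ for all $i,j$, then for every nonempty $S\subset\mathcal P_k$ with $|S|\le|\mathcal P_k|/2$,*

$$A\ge\frac{(\sigma-\rho)|S|}{\gamma|\partial S|},$$

*where $\partial S$ is the set of edges of $\mathcal G_k$ leaving $S$.*

The proof is in Appendix G. The two theorems together give the following law.

**Corollary 1.** *Fix $\Delta$ and $\gamma$. Uniformly over all networks satisfying Assumption 1 and $\sigma\ge2\rho$, and over all ranges $\ell$,*

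$$A^*=\sigma\Lambda^{1+o(1)}\qquad\text{as }\Lambda\to\infty .$$

**Remark 1** (*Comparison with feedback*). Write $F(t,\theta)$ for the coupling term of (2), and put $K=\Delta A$. The proof of (4) uses only the bounds

$$\|F(t,\theta+\psi)-F(t,\theta)\|_\infty\le K[\psi]_1,\qquad \|F(t,\theta)\|_\infty\le K\gamma,\tag{5}$$

the second at states where neighboring phases are within $\gamma$. Hence the right side of (4) also bounds the gain $K$ of any robust feedback law satisfying (5), even a centralized, time-varying one. In the regime of Corollary 1, such feedback saves at most a factor $\Lambda^{o(1)}$ in gain over vibrations. △

## V. Design of the Vibrations

### A. A Target Rule for the Clocks

For clocks $c$ on a graph, define the lead and lag of the neighborhood of node $i$ by

$$\alpha_i=\max_j(c_j-c_i),\qquad \beta_i=\max_j(c_i-c_j),$$

where $j$ ranges over $i$ and its neighbors. The next lemma uses the fast and slow conditions of [13], [14]. Appendix A proves it in the form we need.

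**Lemma 1.** *Let $c(t)$, $0\le t\le T$, be continuous, piecewise linear clocks on a connected graph of diameter at most $D$, and let $\kappa,\mu>0$. Suppose that for almost every $t$, every $i$ and every integer $s\ge1$:*

*(a) $|\dot c_i|\le3\mu/2$;*

*(b) $\dot c_i\ge\mu/2$ if $s$ is even and $\alpha_i\ge s\kappa\ge\beta_i$;*

*(c) $\dot c_i\le-\mu/2$ if $s$ is odd and $\beta_i\ge s\kappa\ge\alpha_i$.*

*Then $[c(t)]_\ell\le3[c(0)]_\ell+4\kappa\Lambda$ on $[0,T]$.*

For $\kappa=\pi/N$, we will meet (b) and (c) by moving each clock according to the sign of

$$Q(\alpha,\beta)=2\sin(\alpha-\beta)+\frac{\cos(N\alpha)}{N}.\tag{6}$$

This function has high degree. However, if $N$ is a power of two, it can be evaluated with $\log_2N$ complex squarings.

### B. Vector Fields Produced by Vibrations

Let $\mathcal T\subset\mathcal G_k$ be a tree with at least four nodes. Let $\mathfrak g$ be the Lie algebra generated by the fields $X_{ij}=\sin(\theta_j-\theta_i)\partial_{\theta_i}$, for both orientations of the edges of $\mathcal T$. Let $\mathfrak g'=[\mathfrak g,\mathfrak g]$.

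A *mode* is a linear form in the phases of $\mathcal T$ whose coefficients are integers summing to zero. An *odd polynomial* is a finite real linear combination of sines of modes.

**Lemma 2.** *Let $f$ be an odd polynomial with $\partial_\xi f=0$. Then $f\partial_\xi\in\mathfrak g'$. If $x$ is an edge difference with $x(\xi)=1$, then also $f^2\sin x\,\partial_\xi\in\mathfrak g'$.*

Elements of $\mathfrak g'$ can be followed to accuracy $\delta$ with an amplitude that is an arbitrarily small power of $1/\delta$.

**Lemma 3.** *Fix $\varepsilon>0$, finitely many trees, and for each tree a bounded subset of a finite-dimensional subspace of its $\mathfrak g'$. There are a constant $C$ and step lengths $h=h(\delta)$, $0<\delta<1$, with the following property. For each field $Y$ in these subsets there is a zero-mean input on $[0,h]$, supported on its tree and of amplitude $A\le C\delta^{-\varepsilon}$, such that solutions of (2) on that tree satisfy*

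$$\|\theta(h)-\exp(hY)(\theta(0))\|_\infty\le C\delta h$$

*whenever*

$$\int_0^h|e_i(t)|\,dt\le2\delta h\quad\text{for all }i.\tag{7}$$

*Moreover, $h\to0$ and $hA\to0$ uniformly as $\delta\to0$.*

The proofs are in Appendices B and C.

### C. Edges as Registers

Put $r=\gamma/(9M)<0.01$, and let $N$ be the least power of two with $N\ge16\pi\Lambda/r$. Define

$$\kappa=\frac\pi N,\qquad \mu=\frac1{60N},\qquad \delta=\delta_0N^{-1-\varepsilon},\qquad \eta=\delta\ln^2\frac1\delta .$$

In this construction, constants in $O(\cdot)$ depend only on $\Delta,\gamma,\varepsilon$. We choose $\delta_0>0$ last. Taking it small makes $\delta$ and $N\eta$ as small as we wish, uniformly in $N$.

We first work in a time scale in which (7) holds on every step. An *instruction* repeats the input of Lemma 3 for one field during a time $\tau$, the least multiple of $h$ that is at least $8\ln(1/\delta)$. The field's tree is either one block or two neighboring blocks joined by an edge. Simultaneous instructions will use disjoint trees.

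Each block edge is a *register*, with value $z=(\sin x)/r$. Let $g$ be an odd polynomial independent of $x$. Let $z'$ be another register of the block, called the *supply*. The *assignment* $z\leftarrow g$ is the instruction with field

$$Y=(z')^2\,(rg-\sin x)\,\partial_x .\tag{8}$$

This field lies in $\mathfrak g'$ by Lemma 2. The factor $(z')^2$ is what allows a zero-mean input to produce contraction.

Up to relabeling, only finitely many trees occur. The fields listed in Section V-D have bounded degrees and coefficients. Thus Lemma 3 applies with one step length and with constants independent of the network.

**Lemma 4.** *Consider any assignment used below. Suppose that initially $z'\in[1/2,3/2]$, $|x|\le3r$, and $g$ has a value $g_0\in[-3/2,3/2]$. At all step times, $x$ stays within $O(\eta)$ of the interval between its initial value and $\arcsin(rg_0)$. At the end, $z=g_0+O(\eta)$.*

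The proof is in Appendix D.

### D. The Periodic Program

In each block, name seven registers $u,a,b,p,q,y,y'$. Write $x_a,x_b$ for the edge differences of $a,b$. The pattern $\theta^*$ has all clocks equal to $0$, difference $\arcsin r$ on the edge of each $u$, and difference $0$ on all other block edges. Thus $u=1$ in this pattern. The register $u$ serves as the supply, and multiplication by $u$ makes even expressions odd.

We use two routines. The first is the Newton–Schulz iteration for the sign function.

- $\operatorname{SIGN}(z)$ repeats $\lceil15\ln(1/\delta)\rceil$ times the pair $y\leftarrow z(3-z^2)/2$, $\ z\leftarrow y$.
- $\operatorname{MAX}(z,g)$ performs $q\leftarrow(z-g)/2$, then $\operatorname{SIGN}(q)$, then $y\leftarrow(z+g)/2+uq(z-g)/2$, and finally $z\leftarrow y$.

The supply is always $u$, except in $u\leftarrow y$, where it is $y$. Block $B$ runs the following program.

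1. *Refresh.* Run $\operatorname{SIGN}(u)$. Then assign $0$ to every other register of $B$.
2. *Read.* For each neighboring block $B'$, perform $p\leftarrow\sin(c_{B'}-c_B)/r$, then $\operatorname{MAX}(a,p)$ and $\operatorname{MAX}(b,-p)$.
3. *Double the angle.* Perform $p\leftarrow u\cos x_a$ and $q\leftarrow\sin x_a$. Then repeat $\log_2N$ times
$$y\leftarrow u(p^2-q^2),\quad y'\leftarrow2upq,\quad p\leftarrow y,\quad q\leftarrow y'.$$
4. *Decide.* Perform $q\leftarrow2\sin(x_a-x_b)+p/N$, then $\operatorname{SIGN}(q)$.
5. *Move.* Run the instruction with field $(\mu/\tau)\,q\,\partial_{c_B}$, which lies in $\mathfrak g'$ by Lemma 2.

Color the blocks with at most $(M\Delta)^2+1$ colors, so that distinct blocks of the same color have distance at least three in the block graph. The colors take turns. In a turn, all blocks of that color run their programs simultaneously, and those that finish early wait with zero input. One pass through the colors is a *round*.

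A round has duration $O(\ln^2(1/\delta))$. The sequence of instructions does not depend on the state, so repeating the round defines a periodic, zero-mean, open-loop input.

**Lemma 5.** *Let $\delta_0=\delta_0(\Delta,\gamma,\varepsilon)$ be sufficiently small, and let (7) hold on every step. Suppose that at the start of a round neighboring clocks differ by at most $r/2$, and*

$$|u-1|\le1/4\ \text{ in every block},\qquad |x|\le2r\ \text{ on every block edge}.\tag{9}$$

*(i) At all step times of the round, $|x|\le3r$ on every block edge, and each clock is within $3\mu/2$ of its initial value. Condition (9) holds again at the end.*

*(ii) Interpolate the initial and final clocks linearly over one unit of time. The result satisfies (a)–(c) of Lemma 1 on the block graph.*

The proof is in Appendix E.

## VI. Examples

Fix $\gamma$ and let $\sigma\ge2\rho$. The table gives amplitudes, in units of $\sigma$, for a cluster of $n$ nodes. The first column of bounds follows from Theorem 2(ii), and includes static symmetric reinforcement of the couplings. The other two follow from Corollary 1.

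| Cluster | Reciprocal inputs, $\ell=1$ | Vibrations, $\ell=1$ | Vibrations, $\ell=D$ |
|---|---|---|---|
| Path | $\Omega(n)$ | $(\log n)^{1+o(1)}$ | $n^{1+o(1)}$ |
| Square grid | $\Omega(\sqrt n)$ | $(\log n)^{1+o(1)}$ | $n^{1/2+o(1)}$ |
| Complete binary tree | $\Omega(n)$ | $(\log\log n)^{1+o(1)}$ | $(\log n)^{1+o(1)}$ |

These are scaling results. The constant in (3) is very large, and the waveforms are not intended as a practical stimulation protocol. We have not determined the factor $\Lambda^{o(1)}$. We also do not know whether (3) suffices for starts on the synchronization manifold itself, since our construction uses the offsets in $\theta^*$ to break the symmetry $\theta\mapsto-\theta$ of the coupling.

## Appendix

### A. Proof of Lemma 1

Put $E=[c(0)]_\ell$, $s_0=\lfloor E/(\kappa\ell)\rfloor+1$, and

$$\Psi_s=\max_{t\le T}\max_{i,j}\big(c_j(t)-c_i(t)-s\kappa\operatorname{dist}(i,j)\big)\ge0.$$

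Initially $|c_i-c_j|\le E+E\operatorname{dist}(i,j)/\ell$. So for $s\ge s_0$ the expression being maximized is at most $E$ at $t=0$. We claim that

$$\Psi_{s+1}\le E+\Psi_s/2\qquad(s\ge s_0).\tag{10}$$

Replacing $c$ by $-c$ exchanges the roles of the two parities and leaves $\Psi_s$ unchanged. It therefore suffices to treat even $s$.

Fix $i$ and $t_1$, and set

$$U(t)=\max_j\big(c_j(t)-(s+1)\kappa\operatorname{dist}(i,j)\big).$$

Let $t_0$ be the last time in $[0,t_1]$ with $U=c_i$, or $0$ if there is none. Then $(U-c_i)(t_0)\le E$.

On $(t_0,t_1)$ every maximizer $j$ differs from $i$. Comparison with a neighbor closer to $i$ gives $\beta_j\ge(s+1)\kappa$, and comparison with all neighbors gives $\alpha_j\le(s+1)\kappa$. By (c), $\dot U\le-\mu/2$ almost everywhere on this interval. By (a), $U-c_i$ grows at rate at most $\mu$.

Put $H=\Psi_s/(2\mu)$. If $t_1-t_0\le H$, we obtain $(U-c_i)(t_1)\le E+\Psi_s/2$.

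Otherwise let $t'=t_1-H$, and let $j$ attain $U(t')$. For $t\ge t'$ define

$$W(t)=\max_k\Big(c_j(t')-\tfrac32\mu(t-t')-s\kappa\operatorname{dist}(j,k)-c_k(t)\Big).$$

We have $W(t')\le\Psi_s$, and the term $k=j$ is nonpositive by (a). While $W>0$, a maximizer $k$ therefore differs from $j$, and the same comparisons give $\alpha_k\ge s\kappa\ge\beta_k$. By (b), $\dot W\le-2\mu$ at almost all such times. Hence $W(t_1)\le0$.

The term $k=i$ now gives $c_i(t_1)\ge U(t')-3\mu H/2$. Since $U(t_1)\le U(t')-\mu H/2$, we get $(U-c_i)(t_1)\le\Psi_s/2$. This proves (10).

Combining (10) with $\Psi_{s_0}\le\Psi_{s_0+1}+\kappa D$ gives $\Psi_{s_0}\le2E+2\kappa D$. Iterating (10) gives $\Psi_{s_0+m}\le2E+2^{1-m}\kappa D$. For $m=\lceil\log_2(2D/\ell)\rceil$ we conclude that

$$[c(t)]_\ell\le(s_0+m)\kappa\ell+2E+\kappa\ell\le3E+4\kappa\Lambda .\qquad\blacksquare$$

### B. Proof of Lemma 2

If $\partial_\xi f=0$ and $k$ is a mode, direct computation gives

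$$[f\partial_\zeta,\ \sin k\,\partial_\xi]=k(\zeta)\,f\cos k\,\partial_\xi,\qquad [f\cos k\,\partial_\xi,\ \sin k\,\partial_\xi]=k(\xi)\,f\,\partial_\xi .\tag{11}$$

We first show that

$$\sin x\,\partial_\xi\in\mathfrak g\quad\text{for every edge difference }x\text{ and every }\xi.\tag{12}$$

The field $\sin x\,\partial_{\theta_j}$ lies in $\mathfrak g$ when $j$ is an endpoint of the edge. Suppose it does for some node $j$, and let $i$ be a neighbor of $j$ in $\mathcal T$ that is not an endpoint. Apply (11) with $f=\sin x$, $k=\theta_j-\theta_i$, $\partial_\zeta=\partial_{\theta_j}$ and $\partial_\xi=\partial_{\theta_i}$. This gives $\sin x\,\partial_{\theta_i}\in\mathfrak g$, and (12) follows by connectedness.

Call a mode $k$ *good* if $\sin k\,\partial_\xi\in\mathfrak g'$ for all $\xi\in\ker k$. For this it suffices that $\sin k\,\partial_\zeta\in\mathfrak g$ for one nonconstant vector $\zeta\in\ker k$. Indeed, choose an edge with $x(\zeta)\ne0$. By (11) and (12), $\sin k\,\partial_\xi\in\mathfrak g'$ for all $\xi\in\ker k$ with $x(\xi)\neq0$, and these vectors span $\ker k$.

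The edge differences $x_1,\dots,x_m$, where $m\ge3$, form an integer basis of the modes. They are good by (12). Suppose that $k$ is good and is not a multiple of $x_j$. Choose

- a nonconstant $\xi\in\ker k\cap\ker x_j$, a space of dimension $m-1\ge2$;
- $\zeta\in\ker k$ with $x_j(\zeta)=1$;
- $\zeta'$ with $k(\zeta')=1$.

Then $\mathfrak g'$ contains

$$[\sin k\,\partial_\zeta,\sin x_j\,\partial_\xi]=\sin k\cos x_j\,\partial_\xi,\qquad[\sin x_j\,\partial_{\zeta'},\sin k\,\partial_\xi]=\sin x_j\cos k\,\partial_\xi .$$

Adding and subtracting shows that $k\pm x_j$ are good.

These moves reach every nonzero mode. For instance, if its $x_1$ coefficient is nonzero, start from $x_2$, adjust all coefficients other than that of $x_2$, and adjust that one last.

If $\partial_\xi f=0$, every mode in the Fourier expansion of $f$ vanishes at $\xi$. Hence $f\partial_\xi\in\mathfrak g'$. Finally, if $x(\xi)=1$, then

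$$[f\partial_\xi,[f\partial_\xi,\sin x\,\partial_\xi]]=-f^2\sin x\,\partial_\xi .\qquad\blacksquare$$

### C. Proof of Lemma 3

There is a common $J\ge2$ such that each field can be written as $Y=\sum_{j=2}^JY_j$, where $Y_j$ is a combination of brackets of length $j$ with bounded coefficients. Choose an integer $P\ge J$ with $(J-1)/(P+1-J)\le\varepsilon$, and put

$$s=\delta^{1/(P+1-J)},\qquad h=s^J,\qquad Z_j=s^{J-j}Y_j .$$

Regard $Z=\sum_jZ_j$ as a formal Lie polynomial in the generators. Its coefficients are bounded.

We claim that there is a word $W=e^{a_1X_1}\cdots e^{a_LX_L}$ in the generators, with bounded $L$ and $a_\nu$, that agrees with $e^Z$ through degree $P$. The empty word agrees through degree one. Suppose that $W$ agrees through degree $j-1$. By the Baker–Campbell–Hausdorff theorem, $W^{-1}e^Z=1+R_j+\cdots$, where $R_j$ is a homogeneous Lie polynomial of degree $j$ with bounded coefficients.

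Write $R_j$ as a sum of terms $a[X_{i_1},[X_{i_2},\dots,X_{i_j}]]$. Each is the leading nonconstant term of the iterated group commutator of $e^{aX_{i_1}},e^{X_{i_2}},\dots,e^{X_{i_j}}$. Appending these commutators to $W$ gives agreement through degree $j$. This proves the claim. Since only commutators were appended, the exponents of each generator sum to zero.

Keep the $Z_j$ and $a_\nu$ fixed, and for $0\le\lambda\le1$ compare the maps

$$\exp(\lambda a_LX_L)\circ\cdots\circ\exp(\lambda a_1X_1)\qquad\text{and}\qquad\exp\Big(\sum_j\lambda^jZ_j\Big).$$

Their pullbacks have the Taylor series $e^{\lambda a_1X_1}\cdots e^{\lambda a_LX_L}$ and $e^{\sum\lambda^jZ_j}$, which agree through order $P$. Their derivatives in $\lambda$ of order $P+1$ are uniformly bounded, because the fields are smooth and periodic with bounded coefficients. At $\lambda=s$ the second map is $\exp(hY)$, and the two differ by $O(s^{P+1})=O(\delta h)$.

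Divide $[0,h]$ into $L$ equal intervals. On the $\nu$th, apply the value $Lsa_\nu/h$ to the directed edge of $X_\nu$, and zero to the others. For $e=0$ this realizes the first map at $\lambda=s$. The input has zero mean and amplitude $A=O(s^{1-J})=O(\delta^{-\varepsilon})$, and $hA=O(s)$. By Gronwall's inequality, an $e$ satisfying (7) changes the endpoint by $O(\delta h)$. ∎

### D. Proof of Lemma 4

The flow of (8) fixes all coordinates except $x$. By Lemma 3, $g$ and $z'$ therefore stay within $O(\delta\tau)$ of their initial values at step times.

Let $x^*=\arcsin(rg_0)$, and let $x_k$ be the value of $x$ after $k$ steps. Starting from the state at that time, the exact flow solves

$$\dot x=(z')^2(\sin x_k^*-\sin x),\qquad x_k^*=x^*+O(\delta\tau).$$

If $|x_k|\le1/2$, in time $h$ it multiplies $x_k-x_k^*$ by a factor $\lambda_k\in[e^{-3h},e^{-h/8}]$. Thus

$$x_{k+1}-x^*=\lambda_k(x_k-x^*)+O(h\delta\tau).$$

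By induction, $|x_k|\le1/2$ and

$$x_k-x^*=\lambda_0\cdots\lambda_{k-1}(x_0-x^*)+O(\delta\tau).$$

Both assertions follow, since $e^{-\tau/8}\le\delta$ and $\delta\tau=O(\eta)$. ∎

### E. Proof of Lemma 5

A coordinate that is not the target of an instruction changes by $O(\delta h)$ in a step. Its total drift in a round is therefore $O(\eta)$.

We argue by induction over the instructions of the round. The induction hypothesis is that all assignments so far have met the conditions of Lemma 4, and that each clock has stayed within $3\mu/2$ of its initial value. In particular, neighboring clocks differ by at most $r/2+3\mu\le r$.

*The routine SIGN.* Let $\phi(z)=z(3-z^2)/2$. One repetition replaces $z$ by $\phi(z)$, with an error at most $C_1\eta$ for a constant $C_1\ge1$. The odd function $\phi$ satisfies

- $|\phi(z)|\le1$ for $|z|\le3/2$;
- $\phi(z)\ge\frac{11}8z$ for $0\le z\le1/2$;
- $|\phi(z)-1|\le\frac78|z-1|$ for $|z-1|\le1/2$.

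Thus an input in $[-3/2,3/2]$ has all iterates bounded by $1+O(\eta)$. If also $|z|\ge8C_1\eta$, then $z$ keeps its sign, and $|z|$ grows by a factor of at least $5/4$ per repetition until it reaches $1/2$. After that it contracts toward $1$. Since $1/\ln(5/4)+1/\ln(8/7)<12$, the output is $\operatorname{sign}z+O(\eta)$.

*Step 1.* During $\operatorname{SIGN}(u)$ both supplies lie in $[1/2,3/2]$. Afterwards $u=1+O(\eta)$ for the rest of the round. The other registers become $O(\eta)$.

*Step 2.* Each value read is at most $1$ in absolute value. In MAX we have $uq(z-g)=|z-g|+O(\eta)$, because either SIGN returns the sign up to $O(\eta)$, or $z-g=O(\eta)$. Thus MAX replaces $z$ by $\max(z,g)+O(\eta)$.

Let $\hat\alpha$ be the maximum of $0$ and the differences $c_{B'}-c_B$ at the times they are read. Define $\hat\beta$ in the same way from their negatives. The number of neighbors is bounded, and the sine is increasing on $[-r,r]$. Hence

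$$x_a=\hat\alpha+O(\eta),\qquad x_b=\hat\beta+O(\eta).$$

*Step 3.* Each repetition squares $p+\mathrm iq$ with error $O(\eta)$. Let $E_j$ be the distance from $p+\mathrm iq$ to $\exp(\mathrm i2^j\hat\alpha)$ after $j$ repetitions. For a constant $C_2$,

$$E_0\le C_2\eta,\qquad1+E_{j+1}\le(1+E_j)^2(1+C_2\eta).$$

Hence $1+E_j\le(1+C_2\eta)^{2N}$ for $j\le\log_2N$. Since $N\eta$ is small, all assigned values stay in $[-3/2,3/2]$. At the end, $p=\cos(N\hat\alpha)+O(N\eta)$.

*Steps 4 and 5.* The input of the last SIGN is $\hat Q+O(\eta)$, where $\hat Q=Q(\hat\alpha,\hat\beta)$ and $|\hat Q|<1$. At all step times the clock is within $\mu+O(\eta)\le3\mu/2$ of its initial value. If $\pm\hat Q\ge1/(2N)$, its net displacement is $\pm\mu+O(\eta)$. This has the sign of $\hat Q$ and magnitude at least $\mu/2$.

The induction is now complete. Every register is assigned during the round, always with values in $[-3/2,3/2]$, and $\arcsin(3r/2)<2r$. Lemma 4 therefore gives (i), and (a) of Lemma 1 follows.

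It remains to check (b) and (c). Put $\zeta=6\mu=1/(10N)$. At any time of the interpolation, $\alpha_B$ and $\beta_B$ are within $\zeta$ of $\hat\alpha$ and $\hat\beta$.

Suppose $\alpha_B\ge s\kappa\ge\beta_B$ with $s$ even, and put $\vartheta=\hat\alpha-s\kappa$. Then $\vartheta\ge-\zeta$ and $\hat\alpha-\hat\beta\ge\vartheta-\zeta\ge-2\zeta$. Since $2\sin z\ge z-2\zeta$ on $[-2\zeta,1]$ and $\cos(Ns\kappa)=1$,

$$2\sin(\hat\alpha-\hat\beta)\ge\vartheta-3\zeta,\qquad\frac{\cos(N\hat\alpha)}N\ge\frac1N-|\vartheta|\ge\frac1N-\vartheta-2\zeta .$$

Thus $\hat Q\ge1/N-5\zeta=1/(2N)$, which gives (b).

Suppose instead that $\beta_B\ge s\kappa\ge\alpha_B$ with $s$ odd. Then $\vartheta\le\zeta$, $\hat\alpha-\hat\beta\le\vartheta+\zeta$ and $\cos(Ns\kappa)=-1$. The two terms of $\hat Q$ are at most $\vartheta+3\zeta$ and $-1/N-\vartheta+2\zeta$. Thus $\hat Q\le-1/(2N)$, which gives (c). ∎

### F. Proof of Theorem 1

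*Parts (i) and (ii).* Use the same parameters and the same round length in all clusters. Equation (2) is invariant under $(\theta,e)\mapsto(-\theta,-e)$, so we may consider one cluster with $[\theta(0)-\theta^*]_\ell\le r_0=r/(24M)$. Assume for now that (7) holds on every step.

Condition (9) holds initially. The roots of two blocks at block distance at most $\ell$ have distance at most $2M\ell$ in $\mathcal G_k$. Hence, on the block graph, $[c(0)]_\ell\le2Mr_0=r/12$.

Suppose that the hypotheses of Lemma 5 have held in the first $m$ rounds. Lemma 1, applied to the interpolated clocks, shows that at the end of round $m$

$$[c]_\ell\le r/4+4\pi\Lambda/N\le r/2 .$$

Together with Lemma 5(i), this gives the hypotheses for round $m+1$. They therefore hold in every round.

At all step times, $[c]_\ell\le r/2+3\mu\le r$, and each phase is within $3Mr$ of the clock of its block. Within a step a phase moves by at most $\Delta hA+2\delta h$, which is at most $r$ for small $\delta_0$. Nodes at distance at most $\ell$ lie in blocks at distance at most $\ell$. Consequently, at all times,

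$$[\theta]_\ell\le r+6Mr+2r\le9Mr=\gamma .$$

Next replace the periodic input $v$ by a Fejér mean $\tilde v$. Its entries are finite sums of sinusoids with zero mean, and its amplitude is no larger. For a sufficiently high order, $\sum_j\int|\tilde v_{ij}-v_{ij}|\,dt\le\delta h$ over a period, for every $i$. A solution with input $\tilde v$ and $|e_i|\le\delta$ is then also a solution with input $v$ and a perturbation satisfying (7) on every step.

Finally put $\lambda=(\sigma+\rho)/\delta$ and apply $\lambda\tilde v(\lambda t)$. In the time variable $\lambda t$, the bound $|e_i|\le\sigma+\rho$ becomes $|e_i|\le\delta$. The amplitude is

$$O\big((\sigma+\rho)\delta^{-1-\varepsilon}\big)=O\big((\sigma+\rho)\Lambda^{(1+\varepsilon)^2}\big).$$

Since $\varepsilon$ is arbitrary, this proves (3), (i) and (ii).

*Part (iii).* Let $x_1,\dots,x_m$ be the edge differences of the whole spanning tree of a cluster. Their values $x_j^*$ at $\theta^*$ lie in $\{0,\pm\arcsin r\}$. Label and orient the edges so that $x_2^*=\arcsin r$.

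Discard the initial states for which some $x_j$, in some cluster, is close to $\{0,\pi,\pi\pm\arcsin r\}$. This can be done by removing an open set of measure at most $\chi$. Choose an odd polynomial $g(x_1)$ that approximates $\operatorname{sign}(\sin x_1)$ uniformly on the remaining compact set. In each cluster, follow successively the fields

$$\sin^2x_1\,\big(rg(x_1)-\sin x_2\big)\partial_{x_2},\qquad\sum_{j\ne2}\sin^2x_2\,\Big(\frac{\sin x_j^*}{r}\sin x_2-\sin x_j\Big)\partial_{x_j}.$$

Both lie in $\mathfrak g'$ by Lemma 2.

In each stage, every moving coordinate solves a scalar equation with one stable and one unstable equilibrium on the circle. If $g$ is accurate enough and the first stage is long enough, the coordinate starts uniformly away from the unstable equilibrium, and the squared sine prefactor is bounded below. The first stage brings $x_2$ close to $\pm x_2^*$. The second brings every other $x_j$ close to $\pm x_j^*$, with the same sign. For sufficiently accurate $g$ and long durations, suitable lifts therefore satisfy $[\theta\mp\theta^*]_\ell\le r_0/2$.

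By Lemma 3 and Gronwall's inequality, zero-mean inputs follow these two flows with arbitrarily small final error, uniformly over $|e_i|\le\delta'$, once $\delta'$ is small. Rescaling time by $(\sigma+\rho)/\delta'$ completes the proof. ∎

### G. Proof of Theorem 2

Put $\sigma'=\sigma-\rho$. By Section III-A, the conclusion of Definition 1 holds for (2) under every $e$ with $|e_i|\le\sigma'$. Call such an $e$ admissible.

*Part (i).* Let $K=\Delta A$. It is positive, since the zero input is not robust. Take a shortest path of length $D$ in a cluster of diameter $D$. Lift the initial phases so that consecutive differences along this path lie in $[-\gamma,\gamma]$. They remain there by continuity. Since $\gamma<\pi/2$, induction on the distance shows that the lifted phases of path nodes at distance at most $\ell$ always differ by at most $\gamma$.

Define

$$\nu=\frac{\sigma'}{2K},\qquad R=\max\{2,\lceil4\gamma/\nu\rceil\},\qquad J=1+\lfloor\log_R(D/\ell)\rfloor,\qquad L_m=\ell R^{J-m}.$$

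Let $t_0=0$ and $t_m=t_{m-1}+L_m/K$. The *slope* of an oriented subpath is the phase at its end minus the phase at its start, divided by its length. We claim that, for $1\le m\le J$, some admissible $e$ produces at time $t_m$ a subpath of length $L_m$ with slope at least $m\nu/2$.

Given $e$ up to time $t_{m-1}$, let $\bar\theta$ be the continuation with $e=0$. By robustness and (5), its phases move at speed at most $K\gamma$.

If $m=1$, orient any subpath of length $L_1$ so that its slope in $\bar\theta(t_1)$ is nonnegative. If $m>1$, the slope of the previous subpath falls by at most $2\gamma/R\le\nu/2$ by time $t_m$. One of its $R$ consecutive pieces of length $L_m$ therefore has slope at least $(m-2)\nu/2$ in $\bar\theta(t_m)$.

Let $i_0$ be the start of the chosen subpath. On $[t_{m-1},t_m]$ put

$$\psi_i(t)=\frac{t-t_{m-1}}{t_m-t_{m-1}}\;\nu\,\min\{\operatorname{dist}(i,i_0),L_m\}.$$

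Then $\bar\theta+\psi$ solves (2) with

$$e=\dot\psi+F(t,\bar\theta)-F(t,\bar\theta+\psi).$$

By (5), $|e_i|\le K\nu+K\nu=\sigma'$. The slope of the chosen subpath at time $t_m$ increases by $\nu$, which proves the claim.

For $m=J$ the subpath has length $\ell$, so $J\ell\le2\gamma/\nu\le R/2$. In particular $2\gamma/\nu\ge1$, and hence $R\le6\gamma/\nu=12\gamma K/\sigma'$. Since $R^J>D/\ell$,

$$\Lambda\le\ell(1+J\log_2R)\le2J\ell\log_2R\le R\log_2R .$$

Considering the cases $R\ge\Lambda$ and $R<\Lambda$ gives $R\ge\Lambda/\log_2(2\Lambda)$. This proves (4).

*Part (ii).* This is the classical cut argument; compare [10]. Take $e_i=\sigma'$ on $S$ and $e_i=-\sigma'$ on $\mathcal P_k\setminus S$. Reciprocal terms cancel within each set. The difference between the mean lifted phases of the two sets therefore grows at rate at least

$$2\sigma'-2A\gamma|\partial S|/|S| .$$

Robustness keeps this difference bounded, so this rate cannot be positive. ∎
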